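# Learnable Ordinal Concepts on Independent Attributes Are Close to Rules on Few Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene expression values are often trusted only up to an unknown increasing transformation of each gene. We call a concept class *ordinal* if it is closed under such transformations. Rules on a few rays (thresholds on single attributes), like those of the set covering machine, form ordinal classes that can be learned from small samples. We prove a converse. Let the attributes be independent, with continuous and strictly increasing distribution functions. If any algorithm learns an ordinal class from $m$ examples with expected error at most $\varepsilon$, where $\varepsilon\ge 1/m$, then every concept in the class is within error $O(\varepsilon\log m)$ of a function of $O(\varepsilon m\log^5 m)$ rays. For fixed $\gamma>0$ it is also within $O(\varepsilon)$ of a function of $O(\varepsilon m^{1+\gamma})$ rays. The bounds do not depend on the number of attributes, and the factor $\varepsilon m$ is necessary. They hold for all measurable concepts, and also for bounded regression functions under Gaussian noise. In the distribution-free setting, every measurable concept in an ordinal class of VC dimension $d$ agrees Lebesgue-almost everywhere with a Boolean function of at most $d$ rays.

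## 1 Background

A microarray reports an intensity for each of thousands of genes. The intensity grows with the concentration of the transcript, but the response curve is unknown and differs from probe to probe. Samples are small, so a learner has to commit to a restricted class of diagnostic rules. If nothing is known about the response curves, this class should contain, with each rule, all rules obtained from it by increasing rescalings of the individual genes. We ask which classes of this kind can be learned.

One answer goes back to the greedy algorithm of Haussler [1] and the set covering machine of Marchand and Shawe-Taylor [2]. Kestler, Lindner and Müller [3] use this machine to learn short conjunctions of data-dependent rays, and bound its error through the VC dimension and through sample compression. Related bounds are given in [4]. The discussion in [3] makes two suggestions: that rays are appropriate because they need only an ordinal scale, and that reducing the number of features can matter more than the complexity of the classifier. The bounds show that a small number of rays is *sufficient* for generalization. They leave open whether a quite different class, perhaps using all genes at once, could be equally insensitive to scale and equally easy to learn.

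General converses to Occam's razor and to sample compression [5,6] do not answer this, since they do not restrict how a hypothesis uses the attributes. Work on invariance has studied classifiers or labels that are unchanged by a transformation [7,8], and upper bounds on the VC dimension of a class composed with transformations [9]. Closer in spirit is the theorem of Ng [10] that rotationally invariant algorithms can need linearly many examples even if only one attribute is relevant.

The closest techniques concern Boolean functions. Friedgut [11] approximates functions of small total influence by functions of few variables. Mande, Sanyal and Sherif [12] bound the VC dimension of a function composed with an inner product gadget from below by its number of relevant variables. Our Theorem 1 is an ordinal counterpart of that bound. Kannan et al. [13] obtain an approximate structure theorem for composition with XOR, with parities in the place of single variables.

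In this paper we show that a small number of rays is also *necessary*. Theorem 1 gives an exact statement for ordinal classes of finite VC dimension. The main result, Theorem 2, treats independent continuous attributes and allows infinite VC dimension. It shows that, up to logarithmic factors and an additive $1/m$, no learner for an ordinal class containing $f$ has worst-case error below

$$\min_k\Big(\text{error of the best approximation of } f \text{ by } k \text{ rays}+\frac km\Big).$$

The trade-off between accuracy and number of rays, which appears in [3] as an upper bound for one algorithm, is thus a lower bound for every algorithm. We know of no earlier result of this kind.

## 2 Ordinal Classes with Rays as Features

We identify the real line with $(0,1)$ and put $X=(0,1)^n$. All functions are Borel measurable. A *rescaling* is a map $g(\mathbf x)=(g_1(x_1),\dots,g_n(x_n))$ in which each $g_j$ is an increasing bijection of $(0,1)$. The *orbit* of $f:X\to[0,1]$ is the set of all $f\circ g$. A class is *ordinal* if it contains the orbit of each of its members.

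Let $U$ be the uniform distribution on $X$ and $\|\cdot\|$ the norm of $L^2(U)$. If the attributes are independent with continuous, strictly increasing distribution functions, applying these functions turns their distribution into $U$. This preserves rays and ordinal classes, so it suffices to consider $U$.

A *cut* is a pair $(j,t)$ with $0<t<1$, and its *ray* is the indicator of $x_j\ge t$. A *grid* $P$ is a finite set of cuts. It divides each axis into intervals, called *bins*, and $X$ into *cells*. Bins on different axes count as different. Let $E_Pf$ be the average of $f$ over each cell, and put

$$V_f(P)=\|f-E_Pf\|^2 .$$

This is the least squared error of a function of the $|P|$ rays of $P$. It is at most $1/4$ and does not increase when cuts are added. Since $E_P$ is an orthogonal projection,

$$\Big|\sqrt{V_f(P)}-\sqrt{V_{f'}(P)}\Big|\le\|f-f'\|. \tag{1}$$

If $f$ is Boolean, rounding $E_Pf$ gives a Boolean function of the same rays with error at most $2V_f(P)$, because $\min(u,1-u)\le 2u(1-u)$ on $[0,1]$.

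### 2.1 VC Dimension

The class $\mathcal R_k$ of Boolean functions of at most $k$ rays is ordinal. For fixed $k$ and $n$ it induces only polynomially many labelings of a sample, so its VC dimension is finite. Up to null sets, every ordinal class of finite VC dimension lies in some $\mathcal R_k$.

**Theorem 1.** *Let $\mathcal C$ be an ordinal class of Boolean functions of VC dimension $d<\infty$. Every $f\in\mathcal C$ agrees $U$-almost everywhere with a Boolean function of at most $d$ rays.*

*Proof.* Draw $q$ independent points from $U$. Let $z_{j,1}<\dots<z_{j,q}$ be their sorted $j$-th coordinates, and let $Z$ be the product of these $n$ sets of values. Call $(j,i)$ a *change* if $f$ differs on two points of $Z$ whose $j$-th coordinates are $z_{j,i}$ and $z_{j,i+1}$ and whose other coordinates agree.

We claim that there are almost surely at most $d$ changes. For $\tau>0$ consider the event that all gaps on all axes, including the end gaps, exceed $2\tau$, and that $f(\mathbf z\pm\tau\mathbf e_j)=f(\mathbf z)$ for all $\mathbf z\in Z$ and all $j$. Translation is continuous in $L^1$, so the probability of this event tends to $1$ as $\tau\to0$.

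Assume the event holds, and for each change take the midpoint of a pair that witnesses it. A rescaling can fix all values $z_{j,i}$ and send each value $(z_{j,i}+z_{j,i+1})/2$ to either $z_{j,i}+\tau$ or $z_{j,i+1}-\tau$, with a separate choice for each $(j,i)$. Each choice determines the label of one midpoint and does not affect the others. The midpoints are therefore shattered, which proves the claim.

Hence, almost surely, some member of $\mathcal R_d$ agrees with $f$ on $Z$, and in particular on the $q$ random points. Letting $q\to\infty$, uniform convergence for VC classes [14] gives $\inf_{\varphi\in\mathcal R_d}U(f\ne\varphi)=0$. The infimum is attained. Indeed, there are finitely many choices of attributes and truth tables, and the error is continuous in the thresholds on the compact set $[0,1]^d$. □

The conjunctions of one ray on each of $d$ fixed attributes have VC dimension $d$, so the bound is attained.

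### 2.2 Sample Size

Theorem 1 says nothing about classes such as rescaled half-spaces in the plane, which have infinite VC dimension but are learnable under $U$. We now treat arbitrary ordinal classes.

A learner receives $m$ independent examples $(\mathbf x,y)$ with $\mathbf x\sim U$. In *classification* the target $f$ is Boolean and $y=f(\mathbf x)$. In *regression* $f$ has values in $[0,1]$ and $y=f(\mathbf x)+\xi$, with independent standard Gaussian noise $\xi$. The learner may be randomized and computationally unbounded, and it returns any function $h:X\to[0,1]$. Its *risk* is $\mathbb E\|h-f\|^2$. For Boolean $h$ and $f$ this is the expected generalization error.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $m\ge3$, $1/m\le\varepsilon\le1$ and $1/\ln m\le\gamma\le1$. Suppose that, in classification or regression under $U$, some learner using $m$ examples has risk at most $\varepsilon$ on every target in the orbit of $f$. Then there is a grid $P$ with*

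$$V_f(P)\le \frac{C\varepsilon}{\gamma}\qquad\text{and}\qquad |P|\le \frac{C}{\gamma^2}\,\varepsilon\, m^{1+\gamma}\ln^3 m .$$

The choices $\gamma=1/\ln m$ and $\gamma$ constant give the two forms stated in the abstract.

The idea of the proof is as follows. Suppose that the residual variance of a grid cannot be halved by a few more cuts. Then it is spread over many intervals (Lemma 2). We collapse a random subset of these intervals to points, which is a limit of rescalings (Lemma 3). To predict the resulting target, a learner needs more information than the sample contains (Lemma 1). So the variance can be halved repeatedly, and about $m$ cuts bring it down to order $\varepsilon$. Lemma 4 then reduces their number to about $\varepsilon m$.

We begin on an abstract product space. Let $F$ be a $[0,1]$-valued function of independent random variables $A,Y_1,\dots,Y_N$. Norms of such functions are $L^2$ norms over $(A,Y)$. Let $E_i$ average over $Y_i$, and for $J\subseteq\{1,\dots,N\}$ put

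$$E_J=\prod_{i\in J}E_i,\qquad v(J)=\|F-E_{J^c}F\|^2 .$$

A *$p$-restriction* $\rho$ consists of a set $T$, which contains each index independently with probability $p$, and of independent copies $Z_i$ of $Y_i$ for $i\in T$. We write $F_\rho$ for the function of $(A,Y)$ obtained by substituting $Z_i$ for $Y_i$ for all $i\in T$. Information is measured in nats.

**Lemma 1.** *Let $0<p\le1/16$ and $0<\varepsilon\le1$. Let $\rho$ be a $p$-restriction and $M$ a random variable with $I(\rho;M)\le d$. Suppose that $M$ determines a function $h$ of $(A,Y)$ with $\mathbb E\|F_\rho-h\|^2\le\varepsilon$. Then there is a fixed set $J$ with*

$$v(J)\le \frac{20\varepsilon}{p}\qquad\text{and}\qquad |J|\le 1000\,\frac dp\Big(\frac N\varepsilon\Big)^{8p}.$$

*Proof.* **Step 1: the hypothesis uses few variables.** Let

$$K=\{i:\Pr[i\in T\mid M]<p/2\}.$$

The indicators of the events $i\in T$ are independent, so their mutual informations with $M$ sum to at most $d$. A Bernoulli distribution with parameter below $p/2$ has divergence at least $p/8$ from the one with parameter $p$. Hence $\mathbb E|K|\le 8d/p$.

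Write $h=\sum_S h_S$ with $h_S=\prod_{i\in S}(\mathrm{Id}-E_i)\,E_{S^c}h$. This is the orthogonal Efron–Stein decomposition [15]. Since $F_\rho$ does not depend on the variables in $T$,

$$\sum_{S\cap T\ne\emptyset}\|h_S\|^2=\|h-E_Th\|^2\le\|h-F_\rho\|^2 .$$

Given $M$, each $S\not\subseteq K$ meets $T$ with probability at least $p/2$. So $h'=E_{K^c}h$ satisfies $\mathbb E\|h-h'\|^2\le2\varepsilon/p$, and

$$\mathbb E\|F_\rho-h'\|^2\le2\varepsilon+4\varepsilon/p\le5\varepsilon/p. \tag{2}$$

**Step 2: passing to a fixed set.** Put

$$L=e^2(N/\varepsilon)^{8p},\qquad J=\{i:\Pr[i\in K]>1/(16L)\}.$$

Then $|J|\le128Ld/p$, which gives the size bound. Let $v=v(J)$. We may assume $v>\varepsilon$.

Renumber the variables so that $J$ comes first. For $i\notin J$ let $D_i=(\mathrm{Id}-E_i)E_{i+1}\cdots E_N$. These are mutually orthogonal projections. Put $\Delta_i=D_iF$ and $w_i=\|\Delta_i\|^2$. Then

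$$F=E_{J^c}F+\sum_{i\notin J}\Delta_i,\qquad |\Delta_i|\le1,\qquad\sum_{i\notin J}w_i=v .$$

Let $W_i=\|(\Delta_i)_\rho\|^2$, so that $\mathbb E[W_i\mid T]=w_i$.

Fix $\rho$ and $M$, and let $\Pi=\sum_{i\notin J\cup T\cup K}D_i$. This projection annihilates $h'$ and $(E_{J^c}F)_\rho$. For $i\notin J\cup T$, the function $(\Delta_i)_\rho$ has mean zero in $Y_i$ and does not depend on later variables, so it lies in the range of $D_i$. With $R=\sum_{i\in T\setminus J}\Delta_i$ we obtain the orthogonal sum

$$\sum_{i\notin J\cup T\cup K}(\Delta_i)_\rho=\Pi(F_\rho-h')-\Pi R_\rho .$$

Moreover $\mathbb E\|R_\rho\|^2=pv$. Taking squared norms and expectations, and using (2), gives

$$(1-p)v-\sum_{i\notin J}\mathbb E\big[\mathbf 1_{i\in K}W_i\big]\le\frac{10\varepsilon}p+2pv. \tag{3}$$

**Step 3: the restriction does not concentrate the variance on $K$.** Fix $i\notin J$ with $w_i>0$. Let $\mu$ be the law of $Y$, and let $\nu$ have density $\mathbb E_A[\Delta_i^2]/w_i\le1/w_i$ with respect to $\mu$. Then $s=W_i/w_i$ is the density of the marginal $\nu_T$, evaluated at $Z_T$.

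We use the chain rule argument behind Shearer's inequality [16]. The divergence $\mathrm{KL}(\nu_T\|\mu_T)$ is the sum, over $l\in T$, of the conditional divergences of $Y_l$ given the earlier variables in $T$. Since $\mu$ is a product measure, convexity shows that conditioning on all earlier variables can only increase each term. Every $l$ lies in $T$ with probability $p$, so

$$\mathbb E[s\ln s]=\mathbb E_T\,\mathrm{KL}(\nu_T\|\mu_T)\le p\,\mathrm{KL}(\nu\|\mu)\le p\ln(1/w_i).$$

The function $\psi(s)=s\ln s-s+1$ is nonnegative. It is at least $\frac12s\ln L$ for $s\ge L$, because $L\ge e^2$. Thus

$$s\,\mathbf 1_{i\in K}\le L\,\mathbf 1_{i\in K}+2\psi(s)/\ln L .$$

We multiply by $w_i$, take expectations using $\mathbb Es=1$, and sum over $i\notin J$. Jensen's inequality gives $\sum w_i\ln(1/w_i)\le v\ln(N/v)\le v\ln(N/\varepsilon)$. Therefore

$$\sum_{i\notin J}\mathbb E\big[\mathbf 1_{i\in K}W_i\big]\le\frac v{16}+\frac{2p\,v\ln(N/\varepsilon)}{\ln L}\le\frac v{16}+\frac v4 .$$

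Inserting this into (3) and using $p\le1/16$ yields $v/2\le10\varepsilon/p$. □

To apply Lemma 1 to $f$, take a grid $Q$ and a partition of its bins into $N$ *groups*. Let $A=(A_1,\dots,A_n)$ list the bins that contain the coordinates of a uniform point. Independently choose a uniform point in every bin, and let $Y_i$ collect the points chosen in the bins of group $i$. Let $\mathbf x(A,Y)$ have as its $j$-th coordinate the point chosen in $A_j$. Then $\mathbf x(A,Y)\sim U$, and we set $F=f(\mathbf x(A,Y))$.

The restricted function $F_\rho$ corresponds to $f\circ g_\rho$. Here $g_\rho$ collapses every bin of a group in $T$ to a uniformly chosen point of that bin, and is the identity on the other bins.

**Lemma 2.** *Let $V=V_f(P)>0$, $0<\lambda\le1/2$, $\ell=\lceil\log_2(1/\lambda)\rceil$ and $k=2\ell V/\lambda$. Suppose that adding at most $k$ cuts to $P$ always leaves $V_f>V/2$. Then there are a grid $Q\supseteq P$ and a partition of its bins into $N\le1/\lambda$ groups such that every set $J$ of groups satisfies*

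$$v(J)\ge V/6-2\lambda|J| .$$

*Proof.* Call the bins of $P$ *nodes* of depth $0$, and call the two halves of a node of depth $i$ nodes of depth $i+1$. On each axis, the normalized indicators of the bins and the Haar functions of the nodes form an orthonormal basis. Expand $f$ in the product basis. For a set $S$ of nodes, let $\omega(S)$ be the sum of the squared coefficients of those basis functions whose Haar factors belong to exactly the nodes in $S$. Then $\sum_{S\ne\emptyset}\omega(S)=V$.

Let $R$ be a set of at most $k/3$ nodes. After their endpoints and midpoints are added to $P$, every basis function with $S\subseteq R$ is constant on the cells. The assumption therefore gives $\sum_{S\not\subseteq R}\omega(S)>V/2$.

Choose a finite family $\mathcal S$ of nonempty sets of total weight at least $5V/6$. Form a network with the following arcs:

- from the source to each $S\in\mathcal S$, with capacity $\omega(S)$;
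- from $S$ to each of its nodes, with infinite capacity;
- from each of these nodes to the sink, with capacity $V/k$.

Consider a source–sink separation of finite capacity, and let $R$ be the set of nodes on its source side. Its capacity is at least

$$|R|\,\frac Vk+\sum_{S\in\mathcal S,\ S\not\subseteq R}\omega(S)\ \ge\ \frac V3 .$$

Here the first term suffices if $|R|>k/3$, and the second otherwise. By the max-flow min-cut theorem there is a flow of value exactly $V/3$.

Let $\Lambda(I)$ be the total flow through a node $I$ and its descendants. If $I$ lies on axis $j$, all basis functions contributing to this flow are supported on $\{x_j\in I\}$. Bessel's inequality gives $\Lambda(I)\le\|f\,\mathbf 1_{x_j\in I}\|^2\le|I|$.

Call $I$ *heavy* if $\Lambda(I)>\lambda$. Heavy nodes have depth less than $\ell$, and each depth contains at most $V/(3\lambda)$ of them. The flow through the heavy nodes themselves is thus at most

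$$\ell\cdot\frac V{3\lambda}\cdot\frac Vk=\frac V6 .$$

Let $Q$ consist of $P$ and the midpoints of the heavy nodes. Ancestors of heavy nodes are heavy, so the bins of $Q$ are the maximal nodes that are not heavy. Their values of $\Lambda$ are at most $\lambda$ and sum to at least $V/6$. Collect them greedily into groups whose totals are at most $2\lambda$ and, with at most one exception, at least $\lambda$. Then $N\le V/(3\lambda)+1\le1/\lambda$.

The operator $E_{J^c}$ annihilates each basis function that has a node contained in a bin of a group outside $J$, and it fixes all others. So $v(J)$ is the total weight of the sets $S$ containing such a node. These sets supply all the flow through those nodes, and that flow is at least $V/6-2\lambda|J|$. □

**Lemma 3.** *Let $\Phi$ be a nonnegative functional on $[0,1]$-valued functions that is Lipschitz in $L^1(U)$. If $\Phi\le\varepsilon$ on the orbit of $f$, then $\mathbb E\,\Phi(f\circ g_\rho)\le\varepsilon$.*

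*Proof.* Let $0<\tau<1/2$. On a bin $I$ that $g_\rho$ collapses to $z$, use instead the map $x\mapsto(1-\tau)z+\tau x$, and call the resulting map $\hat g_\tau$. For random $\mathbf x\sim U$ and $\rho$, the points $\hat g_\tau(\mathbf x)$ and $g_\rho(\mathbf x)$ have densities at most $2^n$. They differ by at most $\tau$ in each coordinate. Approximating $f$ in $L^1$ by a uniformly continuous function shows that $\mathbb E\|f\circ\hat g_\tau-f\circ g_\rho\|_1\to0$ as $\tau\to0$.

Now modify $\hat g_\tau$ linearly on the two end pieces of length $\tau|I|/2$ of each such bin, so that it fixes the endpoints. The result $g_\tau$ is almost surely a rescaling, and it agrees with $\hat g_\tau$ outside a set of measure at most $n\tau$. Since $\Phi(f\circ g_\tau)\le\varepsilon$, the claim follows as $\tau\to0$. □

The last lemma removes superfluous cuts. Deleting many cuts at once might increase the variance without control. We therefore blur them gradually and keep those that turn out to be needed.

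**Lemma 4.** *Let $B\ge1$ and $0<\eta\le1$. Suppose that every grid $P$ can be extended by at most $B\,V_f(P)$ cuts to a grid with $V_f\le\eta$. Then some grid with $V_f\le\eta$ has at most $30B\eta(s+1)$ cuts, where $s=\lceil\log_2(B/\eta)\rceil$.*

*Proof.* Let $P_0$ be a smallest grid with $V_f(P_0)\le\eta$, and let $k=|P_0|$. Extending the empty grid shows that $P_0$ exists and $k\le B$. Put $f_0=E_{P_0}f$, so that $\|f-f_0\|^2\le\eta$.

Mark the first, third, fifth, … cut on each axis. At least $k/2$ cuts are marked, and no bin is adjacent to two of them. Suppose that the bins to the left and right of a marked cut $c$ have lengths $a$ and $b$. For $0<t\le1$, the *$t$-zone* of $c$ is the interval $(c-ta,c+tb)$. For a set $K$ of marked cuts, obtain $P(t,K)$ from $P_0$ by replacing each marked cut outside $K$ by the endpoints of its $t$-zone. For $t=1$ this simply deletes the cut. Put $\Psi(t,K)=V_{f_0}(P(t,K))$.

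We first compute $\Psi$. On each axis, the step functions of $P_0$ have an orthonormal basis with two kinds of elements. The first are the normalized indicators of the bins of the unmarked cuts. The second are one function $\psi_c$ for each marked $c$, which has mean zero and is supported on the two bins adjacent to $c$.

Averaging over the bins of $P(t,K)$ fixes the indicators and the $\psi_c$ with $c\in K$. For $c\notin K$ it sets $\psi_c$ to zero on the zone, leaving squared norm $1-t$. The images remain orthogonal. Taking products over the axes gives

$$\Psi(t,K)=\sum_S\omega_0(S)\big(1-(1-t)^{|S\setminus K|}\big),$$

where $S$ ranges over sets of marked cuts and the weights $\omega_0(S)\ge0$ do not depend on $t$ or $K$. By concavity, $\Psi(2t,K)\le2\Psi(t,K)$ for $t\le1/2$.

Start with $t=2^{-s}$ and $K=\emptyset$. Only points with a coordinate in a zone contribute to $\Psi$, so $\Psi(t,\emptyset)\le tk\le\eta$. We double $t$ a total of $s$ times while maintaining $\Psi(t,K)\le4\eta$.

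After a doubling we have $\Psi(2t,K)\le8\eta$, and (1) gives $V_f(P(2t,K))\le15\eta$. By assumption, at most $15B\eta$ new cuts produce a grid $Q$ with $V_f(Q)\le\eta$. By (1), $V_{f_0}(Q)\le4\eta$. Let $K'$ consist of $K$ and the marked cuts whose $2t$-zone contains a new cut. The zones are disjoint, so $|K'|\le|K|+15B\eta$.

The grid $Q\cup K'$ refines $P(2t,K')$ and subdivides none of its remaining zones. Every other bin of $P(2t,K')$ lies inside a bin of $P_0$, and subdividing it does not change the averages of $f_0$. Hence

$$\Psi(2t,K')=V_{f_0}(Q\cup K')\le V_{f_0}(Q)\le4\eta ,$$

and the invariant is restored.

At the end, $P(1,K)$ has at most $k/2+15B\eta s$ cuts, and $V_f(P(1,K))\le9\eta$ by (1). At most $9B\eta$ further cuts restore $V_f\le\eta$. Minimality of $P_0$ gives $k\le k/2+15B\eta(s+1)$. □

*Proof of Theorem 2.* Put $p=\gamma/48$ and $\eta=240\varepsilon/p$. If $\eta>1$, the empty grid suffices. Otherwise define $\lambda$ by

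$$\lambda^{-(1-8p)}=10^5\,m^{1+8p}(\ln m)/p, \tag{4}$$

and let $\ell=\lceil\log_2(1/\lambda)\rceil$. We claim that whenever $V=V_f(P)>\eta$, adding at most $2\ell V/\lambda$ cuts can reduce $V_f$ to at most $V/2$.

Suppose not, and take $Q$ and its groups from Lemma 2. Draw a $p$-restriction $\rho$ and run the learner on the target $f\circ g_\rho$. Let $M$ consist of the sample and the learner's random choices.

In both models, changing the target by $\delta$ in $L^1$ changes the law of the sample by at most $m\delta$ in total variation. It changes the loss, which lies in $[0,1]$, by at most $2\delta$. The risk is therefore Lipschitz in $L^1$, and Lemma 3 gives $\mathbb E\|f\circ g_\rho-h\|^2\le\varepsilon$.

Next we bound the information in the sample. The examples are independent given $\rho$, so $I(\rho;M)\le m\,I(\rho;y\mid\mathbf x)$. Over random $\rho$ and $\mathbf x$, the point $g_\rho(\mathbf x)$ is uniform, and it lies in the same cell of $P$ as $\mathbf x$.

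In classification, $y$ therefore differs from the rounding of $E_Pf(\mathbf x)$ with probability at most $2V\le1/2$. Since $V>\eta>2/m$,

$$I(\rho;y\mid\mathbf x)\le H(y\mid\mathbf x)\le2V\ln\frac e{2V}\le2V\ln m .$$

In regression, comparison with the Gaussian of mean $E_Pf(\mathbf x)$ and variance $1$ gives

$$I(\rho;y\mid\mathbf x)\le\tfrac12\,\mathbb E\big(f(g_\rho(\mathbf x))-E_Pf(\mathbf x)\big)^2=V/2 .$$

In both cases Lemma 1 applies with $d=2mV\ln m$. Since $N/\varepsilon\le m/\lambda$, it yields by (4) a set $J$ with

$$v(J)\le\frac\eta{12}<\frac V{12},\qquad |J|\le\frac{2000\,mV\ln m}{p}\Big(\frac m\lambda\Big)^{8p}=\frac V{50\lambda}.$$

But Lemma 2 gives $v(J)\ge V/6-V/25>V/12$. This contradiction proves the claim.

Applying the claim repeatedly and summing a geometric series verifies the assumption of Lemma 4 with $B=4\ell/\lambda$. To estimate $B$, note that for $p\le1/16$

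$$\frac1{1-8p}\le1+16p,\qquad(1+8p)(1+16p)\le1+32p .$$

Also $(\ln m)^{16p}\le m^{16p}$, and $p^{-16p}$ is bounded. So (4) gives $1/\lambda=O(\gamma^{-1}m^{1+\gamma}\ln m)$. Since $\gamma\ge1/\ln m$ and $\eta\ge1/m$, both $\ell$ and $\log_2(B/\eta)$ are $O(\ln m)$. Lemma 4 now gives a grid with $V_f\le\eta=O(\varepsilon/\gamma)$ and

$$O(B\eta\ln m)=O(\gamma^{-2}\varepsilon m^{1+\gamma}\ln^3m)$$

cuts. □

### 2.3 Compression

The same argument applies to any method that describes the target by a bounded number of bits, however the bits are obtained.

**Theorem 3.** *Let $d\ge3$, $0<\varepsilon\le1$ and $1/\ln d\le\gamma\le1$. Let $\mathcal H$ be a possibly random list of at most $2^d$ functions from $X$ to $[0,1]$, whose distribution does not depend on the target. Suppose that, in $L^2(U)$,*

$$\mathbb E\min_{h\in\mathcal H}\|h-f'\|^2\le\varepsilon$$

*for every $f'$ in the orbit of $f$. Then there is a grid $P$ with*

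$$V_f(P)=O(\varepsilon/\gamma),\qquad |P|=O\big(\gamma^{-1}d\,(d/\varepsilon)^\gamma\ln^2(d/\varepsilon)\big),$$

*where the constants are absolute.*

*Proof.* Take $p$ and $\eta$ as before, and define $\kappa$ by $\kappa^{1-8p}=50000\,\varepsilon^{-16p}d/p$. Then $\kappa=O(\gamma^{-1}d(d/\varepsilon)^\gamma)$. Given a grid with $V=V_f(P)>\eta$, put $\lambda=V/\kappa$, so that $\varepsilon/\kappa\le\lambda\le1/2$.

Suppose that $2\kappa\lceil\log_2(1/\lambda)\rceil$ cuts cannot halve $V$, and apply Lemma 2. Draw $\rho$ independently of $\mathcal H$. Let $M$ consist of $\mathcal H$ and the index of a member closest to $f\circ g_\rho$. Then $I(\rho;M)\le d$. By Lemma 3, the expected squared distance to this member is at most $\varepsilon$.

Since $N/\varepsilon\le\kappa/\varepsilon^2$, Lemma 1 gives $v(J)<V/12$ for a set with $|J|\le\kappa/50=V/(50\lambda)$. This contradicts Lemma 2 as before. Each halving thus costs $O(\kappa\ln(d/\varepsilon))$ cuts, and at most $\log_2(1/\varepsilon)$ halvings are needed. □

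A learner that asks $d$ adaptive membership queries produces such a list: fix its random choices and enumerate the possible answers. So does a classification learner with $d$ examples from any fixed distribution $D$. In particular, if $D\ge\pi U$ and the learner has expected error at most $\pi\varepsilon$ under $D$ on the orbit of $f$, then $f$ has the stated approximation under $U$.

## 3 Applications

### 3.1 Learning Algorithms

Let $a_k(f)=\inf_{|P|\le k}V_f(P)$. Theorem 2 with $\gamma=1/\ln m$ gives the lower bound announced in Section 1.

**Corollary 1.** *Let $\varepsilon_m$ be the minimax risk of an ordinal class under $U$ with $m\ge3$ examples, in classification or regression. For an absolute constant $c>0$, every member $f$ of the class satisfies*

$$\max\Big(\varepsilon_m,\frac1m\Big)\ge c\,\min_{k\ge0}\Big(\frac{a_k(f)}{\ln m}+\frac k{m\ln^5m}\Big).$$

Furthermore, every learner can be made to select features.

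**Corollary 2.** *Let $m,\varepsilon,\gamma$ be as in Theorem 2, and let $k$ be the integer part of its bound on $|P|$. If an ordinal Boolean class can be learned under $U$ from $m$ examples with risk at most $\varepsilon$, then it can be learned from the same examples with risk $O(\varepsilon/\gamma)$ and hypotheses in $\mathcal R_k$.*

*Proof.* Replace the hypothesis $h$ by a function $\varphi\in\mathcal R_k$ with rational thresholds whose distance from $h$ is within $\sqrt\varepsilon$ of the infimum over $\mathcal R_k$. By Theorem 2 and rounding, the target $f$ has distance $O(\sqrt{\varepsilon/\gamma})$ from $\mathcal R_k$. Hence $\|\varphi-f\|\le2\|h-f\|+O(\sqrt{\varepsilon/\gamma})$. Square and take expectations. □

At the other extreme are classifiers that treat all genes alike, such as equal-weight votes or cyclic convolutional networks with global pooling.

**Corollary 3.** *Let $f$ be invariant under a transitive group of permutations of the attributes. Then $a_k(f)\ge(1-k/n)\operatorname{Var}f$. If the assumptions of Theorem 2 hold and $C\varepsilon/\gamma\le\frac12\operatorname{Var}f$, then*

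$$\varepsilon m^{1+\gamma}\ln^3m\ge\frac{\gamma^2n}{2C}.$$

*Proof.* Let a grid use the set $J$ of attributes, with $|J|\le k$. In terms of the Efron–Stein components of $f$, its residual variance is at least $\sum_{S\not\subseteq J}\|f_S\|^2$. This sum is the same for every image of $J$ under the group. A nonempty $S$ lies in a random image with probability at most $k/n$, which proves the first claim. The grid of Theorem 2 must therefore have at least $n/2$ cuts. □

So for such a classifier, of constant variance and at small constant error, recalibration alone takes almost linearly many examples in $n$. This holds even if the classifier is completely known apart from the scales.

### 3.2 Sharpness

Let $f$ be the conjunction of the rays $x_j\ge2^{-1/r}$ on $n=r$ attributes, and let $m\ge r$. The smallest orthant containing the positive examples learns the orbit of $f$ with risk at most $\varepsilon=r/m$. This is because among $m+1$ points at most $r$ are misclassified when left out. On the other hand, $a_k(f)\ge1/8$ for $k\le r/2$ by Corollary 3. The number of rays in Theorem 2 therefore cannot be reduced to $\varepsilon m/2$.

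The bound is also accurate for nonparametric classes. In regression with $n=1$ and $f(x)=x$ we have $a_k(f)=1/(12(k+1)^2)$. Corollary 1 gives a risk of at least $m^{-2/3}$, up to logarithmic factors. This is the classical minimax rate for bounded monotone regression (see [17]).

### 3.3 Dependent Attributes

Independence cannot simply be dropped from Theorem 3. Let $n=2^\ell$ with $\ell$ even, and index the attributes by $a\in\mathbb F_2^\ell$. Define a distribution $D$ as follows. Draw $s\in\mathbb F_2^\ell$ uniformly. Given $s$, draw the $x_a$ independently, uniformly from $(1/2,1)$ if $a\cdot s=0$ and from $(0,1/2)$ otherwise.

For a vector $u$ let $\hat u(t)=\frac1n\sum_au_a(-1)^{a\cdot t}$. Let $b(t)\in\{0,1\}$ be the inner product modulo $2$ of the two halves of $t$, and let $\sigma(z)=\max(10z-9,0)$. Define

$$f(\mathbf x)=\sum_tb(t)\,\sigma(\hat u(t)),\qquad u_a=\operatorname{sign}(x_a-1/2).$$

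By Parseval's identity at most one term is nonzero, so $0\le f\le1$.

Under $D$ we have $f=b(s)$. Any $k$ rays reveal at most $k$ linear forms of $s$. All Fourier coefficients of $(-1)^b$ have modulus $2^{-\ell/2}$, so $b$ has bias at most $2^{k-\ell/2}$ given these forms. Every function of $\ell/4$ rays thus has squared error at least $1/4-o(1)$.

Now apply a rescaling $g$. The new signs satisfy $\mathbb E[u_a\mid s]=\alpha_a(-1)^{a\cdot s}+\beta_a$, with $0\le\alpha_a\le1$ and $|\beta_a|\le1$. Fix a small $\delta>0$. By Hoeffding's inequality, with probability $1-o(1)$ every $\hat u(t)$ is within $\delta$ of $\hat\alpha(s+t)+\hat\beta(t)$.

Each of $\hat\alpha$ and $\hat\beta$ exceeds $\delta$ in modulus at no more than $\delta^{-2}$ places. So for all but $\delta^{-4}$ values of $s$, one of the two summands has modulus at most $\delta$ at every $t$. Also $|\hat\alpha(t)|\le\hat\alpha(0)$, so $\hat\alpha(t)^2\le1/2$ and $\sigma(\hat\alpha(t))=0$ for $t\ne0$. Since each of $\sigma(\hat u)$, $\sigma(\hat\alpha)$ and $\sigma(\hat\beta)$ is nonzero at no more than one place,

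$$f\circ g=\sigma(\hat\alpha(0))\,b(s)+\sum_tb(t)\,\sigma(\hat\beta(t))+O(\delta)$$

with probability $1-o(1)$, uniformly in $g$. The orbit is thus close to the two-parameter family $\theta_1b(s)+\theta_2$. For fixed $\varepsilon$ and large $n$, a list of size independent of $n$ covers the orbit in $L^2(D)$, although no bounded number of rays approximates $f$.

## 4 Discussion and Conclusion

Rays were proposed in [3] as features that are indifferent to the scale of the measurements. For independent continuous attributes, any class that shares this indifference and is learnable from a small sample consists, approximately, of rules on few rays. Sparsity is here a consequence and not an assumption. Learning with error $\varepsilon$ from $m$ examples allows about $\varepsilon m$ thresholds, and hence at most about $\varepsilon m$ genes that matter at this accuracy, however many genes are measured.

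The results have limits. They concern classes closed under rescaling. Knowing that the thresholds lie at specified population quantiles is additional prior information, and a class that uses it is not ordinal in our sense. The approximating rule may be any function of its rays, and need not be a conjunction. If its truth table is itself hard to learn, Corollary 1 can be far from tight. The conversion in Corollary 2 uses the distribution and is not claimed to be efficient.

Two questions remain open. The first is whether error $O(\varepsilon)$ and $O(\varepsilon m)$ rays can be achieved simultaneously. The second is which forms of dependence between genes preserve the conclusion. The example in Section 3.3 is real-valued, and we do not know whether a Boolean one exists.

## References

1. Haussler, D.: Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. Artificial Intelligence **36** (1988) 177–221
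2. Marchand, M., Shawe-Taylor, J.: The set covering machine. Journal of Machine Learning Research **3** (2002) 723–746
3. Kestler, H.A., Lindner, W., Müller, A.: Learning and feature selection using the set covering machine with data-dependent rays on gene expression profiles. In: ANNPR, LNAI 4087 (2006) 286–297
4. Shah, M., Marchand, M., Corbeil, J.: Feature selection with conjunctions of decision stumps and learning from microarray data. arXiv:1005.0530 (2010)
5. Board, R., Pitt, L.: On the necessity of Occam algorithms. Theoretical Computer Science **100** (1992) 157–184
6. Moran, S., Yehudayoff, A.: Sample compression schemes for VC classes. Journal of the ACM **63** (2016)
7. Lausser, L., Szekely, R., Klimmek, A., Schmid, F., Kestler, H.A.: Constraining classifiers in molecular analysis: invariance and robustness. J. R. Soc. Interface **17** (2020) 20190612
8. Shao, H., Montasser, O., Blum, A.: A theory of PAC learnability under transformation invariances. arXiv:2202.07552 (2022)
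9. Montasser, O., Shao, H., Abbe, E.: Transformation-invariant learning and theoretical guarantees for OOD generalization. arXiv:2410.23461 (2024)
10. Ng, A.Y.: Feature selection, L1 vs. L2 regularization, and rotational invariance. In: ICML (2004)
11. Friedgut, E.: Boolean functions with low average sensitivity depend on few coordinates. Combinatorica **18** (1998) 27–35
12. Mande, N.S., Sanyal, S., Sherif, S.: One-way communication complexity and non-adaptive decision trees. arXiv:2105.01963 (2021)
13. Kannan, S., Mossel, E., Sanyal, S., Yaroslavtsev, G.: Linear sketching over $\mathbb F_2$. In: Computational Complexity Conference (2018)
14. Vapnik, V.: Statistical Learning Theory. Wiley (1998)
15. Efron, B., Stein, C.: The jackknife estimate of variance. Annals of Statistics **9** (1981) 586–596
16. Chung, F.R.K., Graham, R.L., Frankl, P., Shearer, J.B.: Some intersection theorems for ordered sets and graphs. Journal of Combinatorial Theory A **43** (1986) 23–37
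17. Yang, Y., Barron, A.: Information-theoretic determination of minimax rates of convergence. Annals of Statistics **27** (1999) 1564–1599
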